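# Approximating the Partition Function of Structured Predictors by Shifting the Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the approximation scheme of Vembu, Gärtner and Boley for the partition function of exponential family models over structured outputs. We prove their main theorem with one change of measure, one pointwise inequality and Chebyshev's inequality. The observation is that reweighting by the estimator moves every sample one place along the cooling schedule, and that this move hardly changes the estimator. The proof needs neither the variances of individual ratios nor convexity of the log partition function. It uses the same samplers as the original and fewer samples.

## 1 Introduction

We study conditional models over a finite output space $\mathcal Y$ of the form

$$p(y|x,\theta)=\frac{\exp\langle\phi(x,y),\theta\rangle}{Z(\theta|x)},\qquad Z(\theta|x)=\sum_{y\in\mathcal Y}\exp\langle\phi(x,y),\theta\rangle ,$$

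where $\|\phi(x,y)\|\le R$ and $\|\theta\|\le B$. The main result of Vembu et al. (2009, Theorem 2.5) is that exact samplers along a fixed cooling schedule yield a fully polynomial randomised approximation scheme (FPRAS) for $Z(\theta|x)$. Their scheme takes

$$S=\lceil 65\,\epsilon^{-2}\,p\lceil R\|\theta\|\rceil\exp(2/p)\rceil \tag{1}$$

samples at each temperature, where $p\ge3$ is a constant integer. The bound is polynomial in $R\|\theta\|$. We preserve this feature, so our proof does not rely on $R$ and $B$ being constants.

The original proof follows Dyer and Frieze (1991) and Jerrum and Sinclair (1996). It writes the partition function as a product of ratios, bounds the variance of an estimator for each ratio, and controls how these variances accumulate. Later work has reduced the number of samples through better schedules and estimators (Štefankovič et al., 2009; Huber, 2015; Harris et al., 2026). Path sampling (Gelman & Meng, 1998) avoids products, but calls for samples at temperatures outside the given schedule.

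The simplest analyses we know for a fixed schedule, and the closest to ours, bound the variance of the whole product at once. This idea is due to Feng et al. (2021) and was developed by Guo et al. (2026). One expresses the second moment of each factor through partition functions and multiplies these expressions. For equal steps they telescope, and for unequal steps Guo et al. compare neighbouring terms by convexity. One then bounds the ratios of partition functions that remain. We use the same estimator, which is annealed importance sampling (Neal, 2001) with independent samples, and replace this calculation by a pointwise comparison.

### 1.1 Our Contributions

In this work,

- we bound the second moment of the estimator by shifting the samples, in a way that treats equal and unequal steps alike (Section 2.1);
- we deduce the theorem of Vembu et al., with the factor $65p\lceil R\|\theta\|\rceil$ in (1) replaced by $120$ (Section 2.2);
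- we obtain their scheme for uniform samplers as a one-step case of the same bound (Sections 3 and 4), and extend the result to approximate samples (Appendix A).

What we claim as new is the shifting argument. The estimator is known, and the order of the improved sample size also follows from the method of Feng et al. The change of measure is the one underlying annealed importance sampling. Bounding a variance by coupling a variable with its size-biased version is familiar from Stein's method (Goldstein & Rinott, 1996).

**Notation:** We fix $x$ and $\theta\neq0$, and write $[\![n]\!]=\{1,\dots,n\}$. Let $h(y)=\langle\phi(x,y),\theta\rangle$ and $K=R\|\theta\|>0$, so that $|h|\le K$ by the Cauchy–Schwarz inequality. For real $\beta$, let

$$Z(\beta)=\sum_{y\in\mathcal Y}e^{\beta h(y)},\qquad \pi_\beta(y)=e^{\beta h(y)}/Z(\beta).$$

Thus $Z(0)=|\mathcal Y|$ and $Z(1)=Z(\theta|x)$. As in Vembu et al., $h$ and $|\mathcal Y|$ are computable in polynomial time, and rounding errors are ignored.

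## 2 Computing the Partition Function

### 2.1 Shifting the Schedule

Let $\beta_0,\dots,\beta_l$ be any real numbers. Denote the steps by $d_i=\beta_i-\beta_{i-1}$ for $i\in[\![l]\!]$, and put $d_0=d_{l+1}=0$. Define

$$\rho=\frac{Z(\beta_0)}{Z(\beta_l)},\qquad w(z_1,\dots,z_l)=\exp\Big(-\sum_{i=1}^l d_i\,h(z_i)\Big),\qquad V=K\sum_{i=0}^{l}|d_i-d_{i+1}| .$$

Only changes of step length contribute to $V$, so a run of equal steps costs the same however long it is.

Let $y_0,\dots,y_l$ be independent with $y_i\sim\pi_{\beta_i}$. The estimator is $W=w(y_1,\dots,y_l)$. The sample $y_0$ appears only in the analysis.

**Proposition 2.1** *$\mathbb EW=\rho$ and $\mathbb EW^2\le e^V\rho^2$.*

**Proof** For all $z\in\mathcal Y^l$ we have

$$w(z)\prod_{i=1}^l\pi_{\beta_i}(z_i)=\rho\prod_{i=1}^l\pi_{\beta_{i-1}}(z_i), \tag{2}$$

since both sides equal $\prod_{i=1}^l e^{\beta_{i-1}h(z_i)}/Z(\beta_i)$. Summing (2) over $z$ gives $\mathbb EW=\rho$. Multiplying (2) by $w(z)$ before summing gives $\mathbb EW^2=\rho\,\mathbb E\,w(y_0,\dots,y_{l-1})$. Finally, for every outcome,

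$$w(y_0,\dots,y_{l-1})=W\exp\Big(\sum_{i=0}^l(d_i-d_{i+1})\,h(y_i)\Big)\le e^VW,$$

so this last expectation is at most $e^V\rho$. $\square$

With equal steps, the last display just says that two products of $l$ factors have $l-1$ factors in common.

### 2.2 Approximating the Partition Function

**Definition 2.1** *An* FPRAS *for the partition function is a randomised algorithm that, given an instance and $\epsilon\in(0,1]$, returns $Q$ with*

$$\Pr[(1-\epsilon)Z(1)\le Q\le(1+\epsilon)Z(1)]\ge3/4,$$

*in time polynomial in the size of the instance and $1/\epsilon$.*

Let $q=pK$. We allow any cooling schedule with

$$\beta_i=i/q\quad(0\le i<l),\qquad \beta_l=1,\qquad K|d_l|\le1 . \tag{3}$$

Such a schedule has $l\le pK+p+1$ steps. Vembu et al. give their schedule both as a formula, in which $\beta_{l-1}=(p\lceil K\rceil-1)/q$, and as a list, in which $\beta_{l-1}=p\lfloor K\rfloor/q$. These give $Kd_l=K-\lceil K\rceil+1/p$ and $Kd_l=K-\lfloor K\rfloor$ respectively, so (3) covers both.

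The algorithm draws $S$ independent copies of $W$, computes their mean $\bar W$, and returns $Q=|\mathcal Y|/\bar W$. It uses $S$ samples from each of $\pi_{\beta_1},\dots,\pi_{\beta_l}$ and no others.

**Theorem 2.2** *Assume that exact samples from $\pi_{\beta_i}$ can be drawn in polynomial time for every $i\in[\![l]\!]$. For any $S\ge120\,\epsilon^{-2}\exp(2/p)$, the output $Q$ has relative error at most $\epsilon$ with probability at least $3/4$. In particular, the algorithm is an FPRAS with the least such $S$, and also with the sample size (1).*

**Proof** All steps before the last equal $1/q$, so $V\le2K(1/q+|d_l|)\le2/p+2$. By Proposition 2.1 and Chebyshev's inequality,

$$\Pr\big[|\bar W-\rho|>\epsilon\rho/2\big]\le\frac{4e^V}{\epsilon^2S}\le\frac{4e^2}{120}<\frac14 .$$

Outside this event, $Q/Z(1)=\rho/\bar W$ lies between $(1+\epsilon/2)^{-1}\ge1-\epsilon$ and $(1-\epsilon/2)^{-1}\le1+\epsilon$. The cost is $lS$ samples, together with $O(lS)$ evaluations of $h$ and arithmetic operations. The sample size (1) qualifies because $65p\lceil K\rceil\ge195$. $\square$

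This completes the proof of the main theorem.

We remark that the guarantee also holds for the estimator of Vembu et al., which multiplies the $l$ sample means of $e^{-d_ih(y_i)}$. That product is the average of $\bar W$ over all ways of permuting the $S$ samples within each temperature. Every permuted version has the same distribution as $\bar W$. The average therefore has mean $\rho$ and, by Jensen's inequality, no larger variance.

## 3 Sampling Techniques

We next suppose that only a uniform sampler for $\mathcal Y$ is available. Vembu et al. treat this case by simulating each $\pi_{\beta_i}$ with a Metropolis chain and coupling from the past, at an expected cost of at most $\exp(2BR)$ steps per sample. Since Proposition 2.1 allows negative steps, we can use the uniform samples directly.

**Corollary 3.1** *The partition function can be approximated to relative error $\epsilon$, with probability at least $3/4$, from $S=\lceil4\epsilon^{-2}\exp(2BR)\rceil$ uniform samples. For constant $B$ and $R$, a polynomial-time uniform sampler therefore yields an FPRAS.*

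**Proof** Take $l=1$, $\beta_0=1$ and $\beta_1=0$. Then $y_1$ is uniform, $W=e^{h(y_1)}$, $\rho=Z(1)/|\mathcal Y|$ and $V=2K\le2BR$. Proposition 2.1 and Chebyshev's inequality give $\Pr[|\bar W-\rho|>\epsilon\rho]\le e^V/(\epsilon^2S)\le1/4$. Return $|\mathcal Y|\bar W$. $\square$

This case is ordinary importance sampling. Its cost is exponential in $K$, so it cannot replace Theorem 2.2 when efficient samplers along the schedule exist.

If samples from $p(y|x,\theta)$ are wanted for their own sake, classical rejection sampling suffices. Draw $z$ uniformly, accept it with probability $e^{h(z)-K}\in[e^{-2K},1]$, and otherwise repeat. The accepted value has probability proportional to $e^{h(z)}$, and the expected number of rounds is at most $\exp(2BR)$.

## 4 Application Settings

Corollary 3.1 requires $|\mathcal Y|$ and a uniform sampler. Both are available for the three output spaces considered by Vembu et al.

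**Vertices of a hypercube:** In multi-label classification with $n$ labels, $|\mathcal Y|=2^n$, and $n$ fair bits form a uniform sample.

**Permutations:** In label ranking, $|\mathcal Y|=n!$, and a random shuffle is a uniform sample.

**Subtrees of a tree:** In hierarchical classification, let $g(v)$ count the subtrees rooted at $v$, including the empty one. Then $g(v)=1+\prod_c g(c)$, where $c$ ranges over the children of $v$. To sample, return the empty tree with probability $1/g(v)$. Otherwise keep $v$ and recurse independently on its children. By induction, each non-empty subtree also has probability $(1-1/g(v))/\prod_cg(c)=1/g(v)$.

## 5 Conclusions and Future Work

A single identity gives both the mean and the second moment of the annealing estimator, and the latter is controlled by how much the step length varies. This proves the theorem of Vembu et al. with $O((1+K)\epsilon^{-2})$ samples in total, against $O((1+K)^2\epsilon^{-2})$ originally.

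Our pointwise comparison uses the bound $|h|\le K$, which is part of the model considered here. We do not recover the result of Guo et al. (2026), which allows unbounded energies and an infinite temperature range. It would be interesting to see whether shifting also shortens the analysis in that setting.

## A Approximating the Partition Function using Approximate Samples

Vembu et al. (2009, Theorem A.1) also allow samples that are only close to $\pi_{\beta_i}$. Their analysis uses $e^{-1/p}\le e^{-d_ih}\le e^{1/p}$ at every step, including the last. We therefore assume (3) with $K|d_l|\le1/p$, which holds for $l=\lceil q\rceil$. We obtain their tolerance with the smaller sample size.

**Theorem A.1** *Let $S\ge120\,\epsilon^{-2}\exp(2/p)$. Run the algorithm of Section 2.2 on independent samples from distributions $\hat\pi_i$, each within total variation distance $\eta=\epsilon/(5l\exp(2/p))$ of $\pi_{\beta_i}$. Then its output has relative error at most $\epsilon$ with probability at least $3/4$.*

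**Proof** Let $f_i=e^{-d_ih}$, and let $\hat{\mathbb E}$ denote expectation under the approximate distributions. For $k\in\{1,2\}$, the largest value of $f_i^k$ is at most $e^{2k/p}$ times the smallest. Hence

$$|\hat{\mathbb E}f_i^k-\mathbb Ef_i^k|\le\eta\,(\max f_i^k-\min f_i^k)\le\eta\,(e^{2k/p}-1)\,\mathbb Ef_i^k .$$

Since $e^{2/p}<2$, the relative error is at most $\epsilon/(10l)$ for $k=1$ and $3\epsilon/(10l)$ for $k=2$. Multiplying over $i$, and applying Proposition 2.1 with $V\le4/p$, we get

$$1-\frac{\epsilon}{10}\le\frac{\hat{\mathbb E}W}{\rho}\le e^{\epsilon/10}\le1+\frac\epsilon8,\qquad \hat{\mathbb E}W^2\le e^{3/10}e^{4/p}\rho^2\le3e^{2/p}\rho^2 .$$

By Chebyshev's inequality, $|\bar W-\hat{\mathbb E}W|$ exceeds $3\epsilon\rho/8$ with probability at most $3\cdot(64/9)/120<1/4$. Otherwise $|\bar W-\rho|\le\epsilon\rho/2$, and we conclude as in Theorem 2.2. $\square$

Independent runs of rapidly mixing Markov chains supply such samples in polynomial time, so they too yield an FPRAS.
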